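# The Price of Interference in Multinomial Logit Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multinomial logit (MNL) bandit with $N$ items and capacity $K$, the order of two items depends on all the others through the optimal revenue $\theta^*$. We determine what this dependence costs. For every $K\le N/2$, each of the following tasks has worst-case sample complexity $\widetilde\Theta((K+N/K)\varepsilon^{-2})$: (i) estimating $\theta^*$ within $\varepsilon$, (ii) ordering two items whose advantage scores differ by at least $\varepsilon$, and (iii) deciding whether an item with suboptimality gap at least $\varepsilon$ belongs to the optimal assortment. Earlier algorithms give $\widetilde O(N\varepsilon^{-2})$, the cost of finding an $\varepsilon$-optimal assortment. At $K=\sqrt N$, learning the optimal revenue is therefore *quadratically* cheaper in $N$ than learning how to earn it. For $\sqrt N\log^{3/2}N\le K\le N^{1-\alpha}$ with $\alpha>0$ fixed, we obtain the exact order $\Theta(K\varepsilon^{-2}\log N)$.

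## 1 Introduction

The MNL-bandit models a seller who learns demand by experiment (Rusmevichientong et al., 2010; Agrawal et al., 2019). Each buyer sees at most $K$ of the $N$ items and buys at most one. Item $i$ has a known reward $r_i$ and an unknown preference weight $v_i$. Yang (2021) assigned a suboptimality gap $\Delta_i$ to each item and identified the optimal assortment in $\widetilde O(\sum_i\Delta_i^{-2})$ time steps, apart from a gap-independent term. That algorithm accepts and rejects items according to their *advantage scores* $u_i=v_i(r_i-\theta^*)$.

Yang singled out *interference* as the main obstacle. Because $\theta^*$ depends on the whole pool, the order of two items is not determined by those two items. Yang's algorithm handles this by estimating all undecided items together, so its bound does not say what a single comparison costs. In this paper we ask: **how many buyers does it take to compare two items, or to accept or reject one?**

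If $\theta^*$ were known, a comparison at accuracy $\varepsilon$ would take $O(\varepsilon^{-2})$ time steps. If we first find a near-optimal assortment and measure its revenue, it takes $\widetilde O(N\varepsilon^{-2})$. The question is whether $\theta^*$ can be learned without finding such an assortment.

**Results.** Up to logarithmic factors, interference multiplies the cost of a comparison by $K+N/K$.

- We estimate $\theta^*$ within $\varepsilon$ in $\widetilde O((K+N/K)\varepsilon^{-2})$ time steps, for arbitrary rewards (Theorem 1).
- One algorithm, which does not know the gaps, decides every item $i$ by time
$$\widetilde O\Big(\frac K{\Delta_i^2}+\frac1K\sum_{j}\frac1{(\Delta_i\vee\Delta_j)^2}\Big)\le\widetilde O\Big(\frac{K+N/K}{\Delta_i^2}\Big)$$
(Theorem 2).
- Both $K$ and $N/K$ are necessary for all three tasks, for every $K\le N/2$ (Theorem 3). In a polynomial range of capacities the bounds match up to constants (Corollary 1).

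The cost is not monotone in the capacity. It is nearly linear in $N$ at both $K=1$ and $K=N/2$, and falls to about $\sqrt N$ in between. In contrast, finding an $\varepsilon$-optimal assortment takes $\Omega(N\varepsilon^{-2})$ steps at every $K\le N/4$ (Proposition 1).

**Technical Contributions.** Our first technique is a *margin-proportional offering* schedule (Section 3.1). An item with large weight and small margin attracts many buyers but contributes little score. We offer it correspondingly less often, so that the number of purchases is controlled by the scores.

Our second technique is a *monotone multilevel estimator* (Section 3.2). We repeatedly discard a random half of the items and double the precision on the rest. The estimator is built from increasing lower confidence bounds. As a result, the $N-K$ items outside the top $K$ drop out of the error analysis, however close they are to the cutoff. The analysis also needs no independence between items offered together.

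Our third technique is a *Poisson simulation* of an arbitrary adaptive seller (Section 5). It reduces the lower bound to a non-adaptive problem, to which moment matching applies.

### 1.1 Related Work

The closest work is Yang (2021), from which we take the gaps, the scores and the accept-reject viewpoint. Its analysis decides item $i$ by time $\widetilde O(NK+\sum_j(\Delta_i\vee\Delta_j)^{-2})$. Karpov and Zhang (2022), and Lee and Oh (2026) for linear utilities, also study identification of the whole assortment. The minimax regret is $\widetilde\Theta(\sqrt{NT})$ for $K\le N/4$ (Agrawal et al., 2019; Chen and Wang, 2018). We know of no earlier worst-case bound that is sublinear in $N$ for our tasks with $K\le N/2$. Without a capacity constraint, Wang et al. (2018) search for $\theta^*$ at a cost independent of $N$, and Shen et al. (2023) test properties of the optimal assortment.

Kong et al. (2020) showed that the optimal value of a linear contextual bandit can be easier to learn than a good policy. Wang et al. (2022) estimate quantiles and trimmed means in infinite-armed bandits, where each pull observes one chosen arm.

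Several of our tools are established ones. Randomly truncated telescoping sums come from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), which Giles and Haji-Ali (2019) applied to tail averages. Precision sampling (Andoni et al., 2011) is a related idea. We use the variational formula for tail averages of Rockafellar and Uryasev (2000). Moment matching for nonsmooth functionals is due to Lepski et al. (1999) and Cai and Low (2011), and we borrow a change of measure from Wu and Yang (2016). Our hard instance for $K\asymp N$ resembles those for estimating distance to uniformity (Valiant and Valiant, 2011).

## 2 Preliminaries

**Notations.** The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $x_+=x\vee0$. For a vector $x$, let $x(S)=\sum_{i\in S}x_i$. The relation $\lesssim$ hides an absolute constant, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors. Accuracy and confidence parameters lie in $(0,1/2]$. We write
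$$\Lambda=\log_2(2K),\qquad \Gamma=\Big(K+\frac NK\Lambda^3\Big)\log(2N).$$

**Settings and Problems.** An instance has a capacity $1\le K\le N$, known rewards $r_i\in[0,1]$ and unknown weights $v_i\in(0,1]$. An assortment is a set $S\subseteq[N]$ with $|S|\le K$. In one time step the seller offers an assortment $S$. The buyer purchases $i\in S$ with probability $v_i/(1+v(S))$, and otherwise purchases nothing. The revenue is $R(S)=\sum_{i\in S}v_ir_i/(1+v(S))$, and $\theta^*=\max_SR(S)$.

**Definition 1 (Gaps and scores).** For an item $i$, let
$$g_i=\max_{S\ni i}R(S)-\max_{S\not\ni i}R(S),\qquad\Delta_i=|g_i|,\qquad u_i=v_i(r_i-\theta^*).$$

Item $i$ lies in every optimal assortment if $g_i>0$, and in none if $g_i<0$. When the optimum is unique, $\Delta_i$ is the gap of Yang (2021). We do not assume uniqueness.

**Problem 1 (Value Estimation).** Return $\hat\theta$ with $|\hat\theta-\theta^*|\le\varepsilon$.

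**Problem 2 (Comparison).** Given items $i,j$ with $|u_i-u_j|\ge\varepsilon$, return the sign of $u_i-u_j$.

**Problem 3 (Early Decision).** Given an item $i$ with $\Delta_i\ge\varepsilon$, accept it if $g_i>0$ and reject it if $g_i<0$.

The *sample complexity* of a problem is the least $T$ such that some algorithm, on every instance, answers correctly within $T$ time steps with probability at least $2/3$.

## 3 Value Estimation

We start from the fractional programming identity (Rusmevichientong et al., 2010)
$$\sum_{i\in S}v_i(r_i-\theta)-\theta=(1+v(S))\,(R(S)-\theta).\tag{1}$$
For a trial value $\theta\ge0$, define the *margin* $a_i=(r_i-\theta)_+$ and the *trial score* $\xi_i=\xi_i(\theta)=a_iv_i$. Let $F(\theta)$ be the sum of the $K$ largest trial scores, and let $f(\theta)=F(\theta)\wedge1$. Both functions are nonincreasing, and (1) gives $f(\theta^*)=F(\theta^*)=\theta^*$. So it is enough to evaluate $f$ approximately and search for its fixed point.

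### 3.1 Margin-Proportional Offering

An *epoch* offers one assortment until a buyer purchases nothing (Agrawal et al., 2019). Our first procedure gives item $i$ about $a_it$ epochs.

> **Algorithm 1: EXPOSE$(I,\theta,t,L)$**
> 1. Let $n_i=\lfloor a_it\rfloor$. Split $I$ into $\lceil|I|/K\rceil$ groups of size at most $K$.
> 2. For each group and each $s=1,\dots,t$, run one epoch offering the members with $n_i\ge s$.
> 3. Let $X_i$ count the purchases of $i$. Return $\check\xi_i=\frac{a_i}{n_i}\big(\sqrt{X_i}-\sqrt{8L}\big)_+^2$, or $\check\xi_i=0$ if $n_i=0$.

**Lemma 1 (EXPOSE).** Let $t$ be a positive integer and let $L\ge1$.

(a) For each $i\in I$, with probability at least $1-2e^{-L}$, we have $0\le\xi_i-\check\xi_i\le16\sqrt{\xi_iL/t}$.

(b) The expected number of time steps is at most $\bar T=t(1+|I|/K+\xi(I))$. With probability at least $1-e^{-L}$, the number is at most $3\bar T+3KL$.

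The proof is in Appendix B.1. If $F(\theta)\le1$, then $\xi([N])\le N/K$, so exposing the whole pool costs $O(tN/K)$. However, the bounds in (a) for $K$ items add up to $\varepsilon$ only when $t\approx K\varepsilon^{-2}$. Treating all items alike thus brings us back to $N\varepsilon^{-2}$.

### 3.2 Monotone Multilevel Estimation

We instead use the formula
$$F(\theta)=\min_{\lambda\ge0}\Big\{K\lambda+\sum_i(\xi_i-\lambda)_+\Big\}.$$
For fixed $\lambda$ this is a sum over items, so it can be subsampled. Each level estimates the *correction* that higher precision would bring. Deeper corrections are smaller and need fewer sampled items.

> **Algorithm 2: PROBE$(\theta,\epsilon)$**
> 1. Let $L=\log(40N)$, $t_0=\lceil10^6\Lambda^2L/\epsilon^2\rceil$ and $t_j=2^jt_0$. Let $J\ge0$ be the least integer with $2^J\Lambda^2\ge K$. Set $I_0=[N]$ and $\ell_{i,-1}=0$.
> 2. For $j=0,\dots,J$, run EXPOSE$(I_j,\theta,t_j,L)$ and set $\ell_{ij}=\ell_{i,j-1}\vee\check\xi_i$ for $i\in I_j$. Then, if $j<J$, put each item of $I_j$ into $I_{j+1}$ independently with probability $1/2$.
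> 3. Let $\hat h_i(\lambda)=\sum_{j:\,i\in I_j}2^j\big[(\ell_{ij}-\lambda)_+-(\ell_{i,j-1}-\lambda)_+\big]$.
> 4. Return $\hat f=1\wedge\min_{\lambda\ge0}\{K\lambda+\sum_i\hat h_i(\lambda)\}$.
>
> If the run would exceed $T_0=20\,(t_J+(J+1)t_0N/K)$ time steps, stop and return $\hat f=1$.

**Lemma 2 (PROBE).** PROBE uses $O(\Gamma\epsilon^{-2})$ time steps. With probability at least $0.7$, it returns $\hat f$ with $|\hat f-f(\theta)|\le\epsilon$.

We give the idea here and the proof in Appendix B.2. The bounds $\ell_{ij}$ increase with $j$, so every $\hat h_i$ is nonnegative. To bound $\hat f$ from below, we may therefore discard all items outside the top $K$. To bound it from above, we take $\lambda$ to be the $K$-th largest score. The same items then contribute exactly zero, because the $\ell_{ij}$ are *lower* bounds. In both directions, only $K$ items of bounded total score produce any error.

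### 3.3 Putting Everything Together

The procedure VALUE$(\varepsilon,\delta)$ maintains an interval, initially $[0,1]$. If the interval has length $\omega>\varepsilon$ and midpoint $\theta$, it takes the median of several runs of PROBE$(\theta,\omega/4)$. It keeps the upper three quarters of the interval if this median exceeds $\theta$, and the lower three quarters otherwise. It returns the midpoint of the final interval. Appendix B.3 specifies the number of runs and proves the following.

**Theorem 1 (Value).** VALUE uses $O(\Gamma\varepsilon^{-2}\log\delta^{-1})$ time steps and solves Problem 1 with probability at least $1-\delta$.

The same bound holds for Problem 2. We estimate $\theta^*$ within $\varepsilon/8$. We then offer singletons for $O(\varepsilon^{-2}\log\delta^{-1})$ steps to estimate $v_i$ and $v_j$ within $\varepsilon/8$. This determines $u_i-u_j$ within $\varepsilon/2$.

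## 4 Early Decision

Once $\theta^*$ has been estimated, one shallow pass over the pool decides every item with a large gap.

> **Algorithm 3: SCREEN$(\epsilon,\delta)$**
> 1. Let $\hat\theta=$ VALUE$(\epsilon,\delta/2)$, $L=\log(6N/\delta)$ and $t=\lceil256L/\epsilon^2\rceil$.
> 2. Run EXPOSE$([N],\hat\theta+\epsilon,t,L)$. Let $\check\beta_i$ be the $K$-th largest of $(\check\xi_j)_{j\ne i}$, or $0$ if $N=K$.
> 3. Accept $i$ if $\check\xi_i-\check\beta_i>3\epsilon$. Reject $i$ if $\check\xi_i-\check\beta_i<-3\epsilon$ or $r_i<\hat\theta-\epsilon$.

**Lemma 3 (SCREEN).** With probability at least $1-\delta$, SCREEN makes only correct decisions, decides every item with $\Delta_i>8\epsilon$, and uses $O(\Gamma\epsilon^{-2}\log\delta^{-1})$ time steps.

Taking $\epsilon=\varepsilon/9$ solves Problem 3. When the gaps are unknown, we work in phases $k=1,2,\dots$. Phase $k$ runs SCREEN$(2^{-k},\delta/(2k^2))$ on the pool $P_k$ of items not yet rejected, with capacity $K\wedge|P_k|$.

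**Theorem 2 (Decision times).** With probability at least $1-\delta$, all decisions are correct, and every item $i$ with $\Delta_i>0$ is decided by time
$$O\bigg(\Big(\frac K{\Delta_i^2}+\frac{\Lambda^3}K\sum_{j\in[N]}\frac1{(\Delta_i\vee\Delta_j)^2}\Big)\log(2N)\,\log\frac{\log(16/\Delta_i)}{\delta}\bigg).$$

Both proofs are in Appendix C. The bound of Yang (2021) can be smaller when few items have small gaps. Alternating the time steps of the two algorithms achieves the better bound for each item.

## 5 Lower Bounds

**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ such that, for $K\le N/2$ and $\varepsilon\le c$, each of Problems 1–3 has sample complexity at least
$$c\Big(\frac NK+\frac K{\log^3N}\Big)\frac1{\varepsilon^2}.$$
For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, if also $K\le N^{1-\alpha}$ and $\varepsilon\le c_\alpha$, each has sample complexity at least
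$$c_\alpha\Big(\frac NK+K\log N\Big)\frac1{\varepsilon^2}.$$

The proof is in Appendix D. The term $N/K$ is the cost of *breadth*: a slightly better block of $K$ items could be any of about $N/K$ blocks. The term $K$ is the cost of *depth*. In $T$ steps, an item of weight about $1/K$ is purchased $O(T/K)$ times in expectation, even if it is always offered. We show that pooling such shallow observations across items cannot reveal $\theta^*$.

If $K\ge\sqrt N\log^{3/2}N$, then $\Gamma\lesssim K\log N$. Our upper and lower bounds therefore combine as follows.

**Corollary 1.** For $K\le N/2$ and $\varepsilon\le c$, Problems 1–3 have sample complexity $\widetilde\Theta((K+N/K)\varepsilon^{-2})$. If also $\sqrt N\log^{3/2}N\le K\le N^{1-\alpha}$ and $\varepsilon\le c_\alpha$, the sample complexity is $\Theta(K\varepsilon^{-2}\log N)$, with constants depending only on $\alpha$.

To complete the separation between estimation and search, we record the PAC form of the argument of Chen and Wang (2018). Appendix D.5 gives the proof.

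**Proposition 1 (Search).** Let $K\le N/4$ and $\varepsilon\le1/40$. Returning an assortment $S$ with $R(S)\ge\theta^*-\varepsilon$ has sample complexity $\Omega(N\varepsilon^{-2})$.

## 6 Conclusion

Up to logarithmic factors, interference raises the cost of a comparison in the MNL-bandit by a factor $K+N/K$, which can be quadratically smaller than the factor $N$ paid to find a good assortment. Our bounds leave polylogarithmic gaps outside the range of capacities in the second part of Corollary 1, and our lower bounds do not cover $K>N/2$. It would also be interesting to learn which other constraints on assortments make the optimal revenue easier to learn than an optimal assortment.

# Appendices

## A Concentration Inequalities

Geometric variables take values in $\{0,1,\dots\}$. A geometric variable $G$ with mean $\mu$ has $\mathbb Ee^{sG}=1/(1-\mu(e^s-1))$ whenever the denominator is positive.

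**Lemma A.1.** Let $X$ be a sum of independent geometric variables, let $M=\mathbb EX$, and let $L>0$.

(a) If each summand has mean at most $1$, then $\mathbb P(|\sqrt X-\sqrt M|>\sqrt{8L})\le2e^{-L}$.

(b) If each summand has mean at most $K$, then $\mathbb P(X>3M+3KL)\le e^{-L}$.

*Proof.* We may assume $M>0$.

(a) For $|y|\le1/2$ we have $-\log(1-y)\le y+y^2$. So for $|s|\le1/4$ and $\mu\le1$,
$$\log\mathbb Ee^{s(G-\mu)}\le\mu(e^s-1-s)+\mu^2(e^s-1)^2\le2\mu s^2.$$
Apply Chernoff's bound with $|s|=\sqrt{L/(2M)}\wedge\frac14$. With probability at least $1-2e^{-L}$, we get $|X-M|\le\sqrt{8ML}\vee8L$. The claim follows because $|\sqrt X-\sqrt M|$ is at most both $|X-M|/\sqrt M$ and $\sqrt{|X-M|}$.

(b) Take $s=\log(1+\frac1{2K})\ge\frac1{3K}$. Then $\mathbb Ee^{sG}=1/(1-\frac\mu{2K})\le e^{\mu/K}$. Hence $\mathbb P(X>x)\le\exp(\frac MK-\frac x{3K})$ for $x\ge0$. ∎

## B Proofs for Section 3

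### B.1 Proof of Lemma 1

Consider an epoch that offers $S\ni i$. Among the outcomes "item $i$" and "no purchase", the first has conditional probability $v_i/(1+v_i)$. So the number of purchases of $i$ is geometric with mean $v_i$. Likewise, the total number of purchases is geometric with mean $v(S)\le K$. The schedule is fixed in advance, so different epochs are independent.

(a) If $n_i=0$, then $\xi_i\le a_i<1/t$. Hence $\xi_i-\check\xi_i=\xi_i\le\sqrt{\xi_i/t}$.

Otherwise $n_i\ge a_it/2$, and $X_i$ has mean $M=n_iv_i$. On the event $|\sqrt{X_i}-\sqrt M|\le\sqrt{8L}$ of Lemma A.1(a),
$$M\ge\big(\sqrt{X_i}-\sqrt{8L}\big)_+^2\ge\big(\sqrt M-2\sqrt{8L}\big)_+^2\ge M-4\sqrt{8ML}.$$
Multiplying by $a_i/n_i$ gives $0\le\xi_i-\check\xi_i\le4a_i\sqrt{8v_iL/n_i}\le16\sqrt{\xi_iL/t}$.

(b) The number of time steps is the number of epochs plus the number of purchases. There are at most $t(1+|I|/K)$ epochs. The expected number of purchases is $\sum_{i\in I}n_iv_i\le t\,\xi(I)$, and Lemma A.1(b) bounds its upper tail. ∎

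### B.2 Proof of Lemma 2

We have $J\le\Lambda$ and $2^J\Lambda^2\le\Lambda^2\vee2K\lesssim K$. Therefore $T_0\lesssim\Gamma\epsilon^{-2}$. We analyze the run without the time limit and account for the limit in the last step. Write $F=F(\theta)$ and $f=f(\theta)$.

**1. The relevant items.** Sort the items by decreasing $\xi_i$. If $F\le1$, let $H$ consist of the first $K$ items. If $F>1$, let $H$ be the shortest prefix with total score above $1$. Since $\xi_i\le1$, in both cases
$$|H|\le K,\qquad f\le\xi(H)\le2.$$

**2. Valid confidence bounds.** Let $\mathcal E_j$ be the event that the inequalities of Lemma 1(a) hold for every item exposed at levels $0,\dots,j$. On $\mathcal E_j$,
$$0\le\xi_i-\ell_{ij}\le16\sqrt{\xi_iL/t_j}\qquad(i\in I_j).\tag{2}$$
Since $\sum_j\mathbb E|I_j|\le2N$, the event $\mathcal E_J$ fails with probability at most $4Ne^{-L}=0.1$.

**3. Decomposing the error.** For $\lambda\ge0$ and $i\in I_j$, put
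$$e_{ij}(\lambda)=(\xi_i-\lambda)_+-(\ell_{ij}-\lambda)_+.$$
Let $\sigma_{ij}=-1$ if $i\in I_{j+1}$ and $\sigma_{ij}=1$ otherwise, where $I_{J+1}=\emptyset$. If $d$ is the last level containing $i$, summation by parts gives
$$(\xi_i-\lambda)_+-\hat h_i(\lambda)=2^de_{id}(\lambda)-\sum_{j=0}^{d-1}2^je_{ij}(\lambda)=\sum_{j=0}^d2^j\sigma_{ij}e_{ij}(\lambda).$$
Consequently,
$$Z:=\sup_{\lambda\ge0}\Big|\sum_{i\in H}\big[(\xi_i-\lambda)_+-\hat h_i(\lambda)\big]\Big|\le\sum_{j=0}^JZ_j,\qquad Z_j:=2^j\sup_{\lambda\ge0}\Big|\sum_{i\in H\cap I_j}\sigma_{ij}e_{ij}(\lambda)\Big|.$$

**4. Levels $j<J$.** Condition on everything observed before $I_{j+1}$ is drawn, and suppose $\mathcal E_j$ holds. The $\sigma_{ij}$ are then independent uniform signs. With $\gamma_i=\xi_i-\ell_{ij}\ge0$, we have
$$e_{ij}(\lambda)=\gamma_i\int_0^1\mathbb I\{\ell_{ij}+y\gamma_i>\lambda\}\,dy.$$
Fix $y$ and order the items of $H\cap I_j$ by decreasing $\ell_{ij}+y\gamma_i$. For every $\lambda$, the sum $\sum_i\sigma_{ij}\gamma_i\mathbb I\{\ell_{ij}+y\gamma_i>\lambda\}$ is a partial sum in this order. By Doob's $L^2$ inequality, the largest absolute partial sum has expectation at most $2(\sum_i\gamma_i^2)^{1/2}$.

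Now integrate over $y$, and use (2), Jensen's inequality and $\mathbb E\,\xi(H\cap I_j)\le2^{1-j}$. This gives
$$\mathbb E[Z_j\mathbb I_{\mathcal E_j}]\le2^{j+1}\cdot16\sqrt{\frac{2^{1-j}L}{2^jt_0}}=32\sqrt{\frac{2L}{t_0}}.$$

**5. Level $J$.** On $\mathcal E_J$ we have $0\le e_{iJ}(\lambda)\le\xi_i-\ell_{iJ}$. Also $\mathbb P(i\in I_J)=2^{-J}$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E[Z_J\mathbb I_{\mathcal E_J}]\le16\sum_{i\in H}\sqrt{\frac{\xi_iL}{t_J}}\le16\sqrt{\frac{2KL}{2^Jt_0}}\le16\Lambda\sqrt{\frac{2L}{t_0}}.$$
Adding the levels gives $\mathbb E[Z\mathbb I_{\mathcal E_J}]\le48\Lambda\sqrt{2L/t_0}\le0.07\epsilon$. By Markov's inequality, with probability at least $0.83$ both $\mathcal E_J$ and $Z\le\epsilon$ hold. Assume that they do.

**6. Conclusion.** Every $\hat h_i$ is nonnegative. So for all $\lambda\ge0$,
$$K\lambda+\sum_{i\in[N]}\hat h_i(\lambda)\ge K\lambda+\sum_{i\in H}(\xi_i-\lambda)_+-\epsilon\ge\xi(H)-\epsilon\ge f-\epsilon.$$
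Thus $\hat f\ge f-\epsilon$, and this also holds if the time limit forces $\hat f=1$. If $F>1$, then $\hat f\le1=f$ and we are done.

Suppose $F\le1$. Then $\xi([N])\le N/K$. By Lemma 1(b), the expected number of time steps is at most
$$\sum_{j=0}^Jt_j\Big(1+2\cdot2^{-j}\frac NK\Big)\le\frac{T_0}{10}.$$
So the limit is exceeded with probability at most $0.1$. When it is not exceeded, take $\lambda^*=\min_{i\in H}\xi_i$. For $i\notin H$ we have $\ell_{ij}\le\xi_i\le\lambda^*$, so $\hat h_i(\lambda^*)=0$. Therefore
$$\hat f\le K\lambda^*+\sum_{i\in H}(\xi_i-\lambda^*)+\epsilon=f+\epsilon.$$
The overall success probability is at least $0.73$. ∎

### B.3 Proof of Theorem 1

Let $Q$ be the least integer with $(3/4)^Q\le\varepsilon$. In round $q=0,\dots,Q-1$, the interval has length $\omega=(3/4)^q$. By Lemma 2 and Hoeffding's inequality, the median $\hat f$ of $O(Q-q+\log\delta^{-1})$ runs is within $\omega/4$ of $f(\theta)$, except with probability $2^{q-Q}\delta$. So all rounds succeed with probability at least $1-\delta$.

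A successful round keeps $\theta^*$ in the interval:

- If $\theta^*<\theta-\omega/4$, then $f(\theta)\le f(\theta^*)=\theta^*$. So $\hat f<\theta$, and the lower part is kept.
- If $\theta^*>\theta+\omega/4$, then $f(\theta)\ge\theta^*$. So $\hat f>\theta$, and the upper part is kept.
- Otherwise both parts contain $\theta^*$.

The total number of time steps is at most a constant times
$$\Gamma\sum_{q<Q}(16/9)^q\,(Q-q+\log\delta^{-1})\lesssim\Gamma\varepsilon^{-2}\log\delta^{-1}.\qquad∎$$

## C Proofs for Section 4

Let $\beta_i$ be the $K$-th largest of $((u_j)_+)_{j\ne i}$, or $0$ if $N=K$. The next lemma is a form of the relation between gaps and scores in Yang (2021).

**Lemma C.1.** The numbers $u_i-\beta_i$ and $g_i$ have the same sign, and $|u_i-\beta_i|\ge\Delta_i$.

*Proof.* We have $u_i-\beta_i=\max_{S\ni i}u(S)-\max_{S\not\ni i}u(S)$. By (1), $u(S)\le R(S)\le\theta^*$, with equality throughout when $S$ is optimal. So each of the two maxima equals $\theta^*$ if its family contains an optimal assortment. Otherwise it is at most $\theta^*-\Delta_i$. ∎

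*Proof of Lemma 3.* Theorem 1 and all the probability bounds of Lemma 1 hold together, except with probability $\delta/2+(2N+1)e^{-L}\le\delta$. Assume they hold. Then $\theta=\hat\theta+\epsilon$ lies in $[\theta^*,\theta^*+2\epsilon]$, so $F(\theta)\le1$. The last call to EXPOSE takes $O(tN/K+KL)$ steps, which is within the stated bound.

For every $j$, we have $(u_j)_+-2\epsilon\le\xi_j(\theta)\le(u_j)_+$ and $0\le\xi_j(\theta)-\check\xi_j\le\epsilon$. Hence $(u_j)_+-3\epsilon\le\check\xi_j\le(u_j)_+$, and so $\beta_i-3\epsilon\le\check\beta_i\le\beta_i$. It follows that
$$\big|(\check\xi_i-\check\beta_i)-((u_i)_+-\beta_i)\big|\le3\epsilon.\tag{3}$$

An accepted item has $(u_i)_+>\beta_i\ge0$, so $u_i>\beta_i$. A rejected item has $(u_i)_+<\beta_i$ or $r_i<\theta^*$, and either gives $u_i<\beta_i$. By Lemma C.1, all decisions are correct.

Now let $\Delta_i>8\epsilon$. If $g_i>0$, then Lemma C.1 and (3) show that $i$ is accepted. Suppose $g_i<0$. If $r_i<\hat\theta-\epsilon$, then $i$ is rejected. Otherwise $u_i\ge-2\epsilon$, so $(u_i)_+-\beta_i\le u_i-\beta_i+2\epsilon<-6\epsilon$. Then $i$ is rejected by (3). ∎

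*Proof of Theorem 2.* The guarantees of Lemma 3 hold in all phases with probability at least $1-\sum_k\delta/(2k^2)\ge1-\delta$. By induction, $P_k$ contains every optimal assortment. Restricting to $P_k$ therefore preserves the sign of each $g_i$ and cannot decrease $\Delta_i$. So all decisions are correct, and every item with $\Delta_j>8\cdot2^{-k}$ is decided by the end of phase $k$.

At most $K$ items are accepted, so
$$|P_k|\le K+\#\{j:\Delta_j\le16\cdot2^{-k}\}.$$
Since $\Lambda^3\lesssim K$, the cost of phase $k$ is at most a constant times
$$4^k\Big(K+\frac{\Lambda^3}K\,\#\{j:\Delta_j\le16\cdot2^{-k}\}\Big)\log(2N)\log\frac k\delta.$$
Item $i$ is decided in a phase with $2^k\le16/\Delta_i$. When we sum over these phases, item $j$ is counted only while $2^k\le16/(\Delta_i\vee\Delta_j)$. The geometric sums give the theorem. ∎

## D Proofs for Section 5

Throughout, $w=1/(2K)$ and $\kappa=150\varepsilon$. We fix an algorithm that succeeds within $T$ time steps with probability at least $2/3$, and we stop it at time $T$.

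### D.1 Reduction to Testing

Items $1,\dots,N-1$ have reward $1$, and item $N$ has weight $v_N=1$. Among $v_1,\dots,v_{N-1}$, let $v_{(K)}$ be the $K$-th largest and let $W$ be the sum of the $K$ largest.

We call two priors $\Pi_0,\Pi_1$ on these weights *separated* if there are numbers $W_0\ge0$ and $w_0\in(0,1/2]$ such that each of the following holds with probability at least $0.99$:

- under $\Pi_0$, we have $W\le W_0$ and $v_1=v_{(K)}=w_0$;
- under $\Pi_1$, we have $W_0+\kappa\le W\le2$ and $v_1\wedge v_{(K)}\ge w_0$.

**Lemma D.1.** Consider Problem 1, Problem 2 for items $N$ and $1$, or Problem 3 for item $N$. There is a reward $r_N$, depending only on the problem and on $W_0,w_0,\kappa$, such that the laws of the algorithm's output under separated priors have total variation distance at least $0.3$.

*Proof.* We show that on the two events above, a correct answer identifies the prior. The distance is then at least $2\cdot0.99\cdot\frac23-1>0.3$.

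For Problem 1, set $r_N=0$. Then $\theta^*=W/(1+W)$. Its possible values on the two events are separated by at least $\kappa/9>2\varepsilon$.

For the other problems, let
$$\psi(W,x)=\frac{W+x}{1+W}=1-\frac{1-x}{1+W}.$$
For $x\le1$, this is nondecreasing in both arguments. Let $r_N\in[0,1]$ be the midpoint of $\psi(W_0,w_0)$ and $\psi(W_0+\kappa,w_0)$. These two numbers differ by at least $\kappa/18$. With $W'=W-v_{(K)}$,
$$g_N=\frac{r_N+W'}{2+W'}-\frac W{1+W}=\frac{r_N-\psi(W,v_{(K)})}{2+W'}.$$
So $g_N\ge\kappa/144>\varepsilon$ on the first event, and $g_N\le-\kappa/144$ on the second. This settles Problem 3.

For Problem 2, on the first event we have $u_1=\beta_N$, so $u_N-u_1>\varepsilon$ by Lemma C.1. On the second event $\theta^*=W/(1+W)$, so $u_N-u_1=r_N-\psi(W,v_1)\le-\kappa/36<-\varepsilon$. ∎

Our hard instances contain ties. The inequalities involving $\varepsilon$ above are strict, and the law of $T$ observations is continuous in the weights. An arbitrarily small perturbation therefore extends the bounds to algorithms that assume a unique optimum.

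### D.2 The Term $N/K$

Suppose $v'$ is obtained from $v$ by raising the weights in a set $A$ from $w$ to $w(1+\eta)$. For one offer of $S$, write $V=1+v(S)$ and $n=|S\cap A|$. The Kullback–Leibler divergence between the two choice distributions is
$$\mathrm{KL}(P^v_S\,\|\,P^{v'}_S)=\log\Big(1+\frac{nw\eta}V\Big)-\frac{nw}V\log(1+\eta)\le\frac{nw\eta^2}2.\tag{4}$$

Take $\eta=2\kappa\le1$. Under $\Pi_0$, all $N-1$ weights equal $w$. Choose $B=\lfloor(N-1)/K\rfloor\ge N/(2K)$ disjoint blocks of $K$ items. Under $\Pi_1$, the weights of one block $A$ are raised to $w(1+\eta)$. For every choice of $A$, the priors are separated with $W_0=1/2$ and $w_0=w$.

Let $S_t$ be the assortment offered at time $t$. Choose $A$ so that $\mathbb E\sum_t|S_t\cap A|\le KT/B$ under $\Pi_0$. By (4) and the chain rule, the divergence between the two transcripts is at most $\eta^2T/(4B)$. Lemma D.1 and Pinsker's inequality give
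$$T\gtrsim\frac N{K\varepsilon^2}.\tag{5}$$

### D.3 Poisson Simulation and Moment Matching

Let $m=\lceil\log_2(100N)\rceil$.

**Lemma D.2.** Let $\mu_0,\mu_1$ be laws on $[-\rho,\rho]$ whose first $m$ moments agree. Under $\Pi_h$, let the items of a fixed set have weights $w(1+x_i)\in(0,1]$, with the $x_i$ drawn independently from $\mu_h$. Let the other weights be deterministic and the same under both priors. If $T\le Km/(600\rho^2)$, the laws of the output have total variation distance at most $0.03$.

*Proof.* Given the weights, attach to each item $i$ an independent Poisson process of rate $v_i$. Attach a process of rate $1$ to the no-purchase option. When $S$ is offered, advance a clock to the next arrival among the processes of $S$ and the no-purchase process, and report its label. By the strong Markov property, this simulates the buyers exactly.

After $T$ steps, the clock is at most the $T$-th no-purchase arrival time, which has mean $T$. So, except with probability $0.01$, the output is determined by the processes on $[0,100T]$ and the algorithm's own randomness. Given the arrival counts on this interval, the law of the arrival times does not depend on the weights.

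The distance is therefore at most $0.02+N\cdot\mathrm{TV}(q_0,q_1)$. Here $q_h=\int p_x\,d\mu_h(x)$, where $p_x$ is the Poisson law with mean $s(1+x)$ and $s=100Tw=50T/K$.

A direct calculation gives $\sum_np_x(n)p_{x'}(n)/p_0(n)=e^{sxx'}$. Using the Cauchy–Schwarz inequality and expanding the exponential,
$$4\,\mathrm{TV}(q_0,q_1)^2\le\sum_n\frac{(q_0(n)-q_1(n))^2}{p_0(n)}=\sum_{k>m}\frac{s^k}{k!}\big(\mathbb E_{\mu_0}x^k-\mathbb E_{\mu_1}x^k\big)^2\le4\sum_{k>m}\Big(\frac{es\rho^2}k\Big)^k.$$
Since $s\rho^2\le m/12$, the last sum is at most $\sum_{k>m}4^{-k}\le4^{-m}$. Hence $N\cdot\mathrm{TV}(q_0,q_1)\le N2^{-m}\le0.01$. ∎

**Lemma D.3.** Let $b>0$ and $\mathcal Y=\{k^2:0\le k\le m\}$. There are laws $\nu_0$ on $\mathcal Y$ and $\nu_1$ on $\mathcal Y\cup\{-b\}$ whose first $m$ moments agree, with $\nu_1(\{-b\})\ge1/\cosh(\pi\sqrt b)$.

*Proof.* Let $\mathcal L_k$ be the Lagrange basis polynomial on $\mathcal Y$ for the node $k^2$. Consider the signed measure with mass $1$ at $-b$ and mass $-\mathcal L_k(-b)$ at each $k^2$. It annihilates all polynomials of degree at most $m$. In particular, its positive and negative parts have the same mass $\frac12(1+\sum_k|\mathcal L_k(-b)|)$. Normalize them to obtain $\nu_1$ and $\nu_0$.

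The product $\prod_{j\ne k}|k^2-j^2|$ equals $m!^2$ for $k=0$. For $k\ge1$ it equals $(m-k)!\,(m+k)!/2\ge m!^2/2$. Therefore
$$\sum_k|\mathcal L_k(-b)|\le\Big(1+\sum_{k\ge1}\frac{2b}{b+k^2}\Big)\prod_{j\ge1}\Big(1+\frac b{j^2}\Big)=\pi\sqrt b\coth(\pi\sqrt b)\cdot\frac{\sinh(\pi\sqrt b)}{\pi\sqrt b}=\cosh(\pi\sqrt b).$$
So the normalizing mass is at most $\cosh(\pi\sqrt b)$. ∎

### D.4 Proof of Theorem 3

For bounded $N$, both claims follow from (5). So we assume $N$ is large, depending on $\alpha$ for the second claim. By Lemmas D.1 and D.2, any separated priors of the form in Lemma D.2 force
$$T>\frac{Km}{600\rho^2}.\tag{6}$$

**1. The first bound.** For $K<\sqrt N$ it follows from (5), so let $K\ge\sqrt N$.

Apply Lemma D.3 with $b=1$, and draw $y\sim\nu_h$. Set $z=y+2$ with probability $1/(y+2)$, and set $z=0$ otherwise. Then $z\in\{0,1\}\cup[2,m^2+2]$, and $\mathbb E_hz^k=\mathbb E_h(y+2)^{k-1}$ for $k\ge1$. So the first $m$ moments of $z$ agree for $h=0,1$, with $\mathbb E_hz=1$ and $\mathbb E_hz^2\le m^2+2$.

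Let $D(\lambda)=\mathbb E_1(z-\lambda)_+-\mathbb E_0(z-\lambda)_+$. On the support of $z$,
$$z-2(z-1)_++(z-2)_+=\mathbb I\{z=1\}.$$
Taking expectations gives $D(2)-2D(1)=\nu_1(\{-1\})\ge1/12$. Hence $|D(\lambda)|\ge1/36$ for some $\lambda\in\{1,2\}$. After exchanging the labels $h$ if necessary, $D(\lambda)\ge1/36$.

Let $\eta=80\kappa\le1/2$. Give items $2,\dots,K$ the weights $w(1+\eta z_i)$, where the $z_i$ are independent copies of $z$. Give the other $N-K\ge K$ items of $[N-1]$ the weight $w_0=w(1+\eta\lambda)$. For large $N$, all these weights lie in $(0,1/2]$. We always have $v_1=v_{(K)}=w_0$ and
$$W=\tfrac12(1+\eta\lambda+\eta Y),\qquad Y=\frac1K\sum_{i=2}^K(z_i-\lambda)_+.$$

Under either prior, $Y$ has mean at most $1$ and variance at most $(m^2+2)/K$, which tends to zero. The two means differ by at least $(1-1/K)/36$. By Chebyshev's inequality, for large $N$ there is $y_0$ such that $Y\le y_0$ under $\Pi_0$ and $y_0+1/40\le Y\le2$ under $\Pi_1$, each with probability at least $0.99$. So the priors are separated.

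Now (6) with $\rho=\eta(m^2+2)$ gives $T\gtrsim K/(\varepsilon^2\log^3N)$. Together with (5), this proves the first bound.

**2. The second bound.** Let $K\le N^{1-\alpha}$. Apply Lemma D.3 with $\sqrt b=\alpha\log N/(2\pi)\le m$, so that $\nu_1(\{-b\})\ge N^{-\alpha/2}$.

Let $\eta=2\kappa$, and let $\mu_h$ be the law of $x=-\eta y/b$ for $y\sim\nu_h$. Then $|x|\le\rho:=\eta m^2/b\lesssim\eta/\alpha^2$. This is at most $1/2$ when $c_\alpha$ is small.

Give items $1,\dots,K$ the weight $w_0=w$. Give items $K+1,\dots,N-1$ independent weights $w(1+x_i)$ with $x_i\sim\mu_h$.

Under $\Pi_0$, every $x_i\le0$, so $W=1/2$ and $v_1=v_{(K)}=w$. Under $\Pi_1$, every $x_i\le\eta$. The number of items with $x_i=\eta$ is binomial, with mean at least $N^{1-\alpha/2}/2\ge KN^{\alpha/2}/2$. For large $N$, this number is at least $K$ with probability at least $0.99$, and then $W=1/2+\kappa$. So the priors are separated.

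Now (6) gives $T\gtrsim\alpha^4K\varepsilon^{-2}\log N$. Together with (5), this proves the second bound. ∎

### D.5 Proof of Proposition 1

Let all rewards be $1$, and let $\eta=40\varepsilon$. For $A\subseteq[N]$, let $\mathbb P_A$ be the law of the transcript when the items of $A$ have weight $w(1+\eta)$ and the others have weight $w$. Let $\hat S$ be the output.

If $|A|=K$ and $|\hat S\cap A|<3K/4$, then $\hat S$ loses at least $\eta/32>\varepsilon$ in revenue. So the average of $\mathbb P_A(i\in\hat S)$ over all pairs with $|A|=K$ and $i\in A$ is at least $\frac23\cdot\frac34=\frac12$.

Under this average, given $A'=A\setminus\{i\}$, the item $i$ is uniform over the $N-K+1$ items outside $A'$. So the average of $\mathbb P_{A'}(i\in\hat S)$ is at most $K/(N-K+1)\le1/3$. By (4), the average of $\mathrm{KL}(\mathbb P_{A'}\|\mathbb P_A)$ is at most
$$\frac{w\eta^2}2\cdot\frac{KT}{N-K+1}\le\frac{\eta^2T}{3N}.$$
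Pinsker's and Jensen's inequalities give $\frac16\le\sqrt{\eta^2T/(6N)}$, that is, $T\ge N/(6\eta^2)$. ∎
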